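# Weight-Spectrum Control Beyond Linear Networks: A Uniform Jacobian Bound for One Gated Layer on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The preconditioning (PC) layer of Wang et al. (2026) rests on the principle that well-conditioned weights give a well-conditioned Jacobian. They prove this for linear networks with at most $d$ samples in dimension $d$. We prove a nonlinear version for the gated feed-forward block used in language models. Our model is a one-hidden-layer SwiGLU, GeGLU or ReGLU network with width proportional to $d$, a scalar output and an output bias. The data are $n\le cd^2$ Gaussian inputs, so $n$ may be a constant fraction of the parameter count.

With high probability, the tangent kernel is at least $cd$ on every residual spread over $d\log^5d$ samples. This holds **simultaneously for every gate matrix** whose spectrum has constant scale and passes an explicit flatness test, including gates that depend on the data. Hence, for arbitrary labels, every stationary point of the logistic loss with such a gate misclassifies only $O(d\log^5d)$ samples. We also show that a saturating PC layer with fixed normalization preserves this flatness. For SwiGLU and GeGLU, small-step gradient descent then reaches the same error bound from every initialization in which $12/13$ of the gate's singular values are saturated.

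## 1 Introduction

Controlling the singular values of weight matrices has become a practical tool in language-model training. The PC layer of Wang et al. (2026) replaces selected weights by a matrix polynomial that lifts their small singular values and saturates their large ones. Applied to the gated feed-forward blocks and attention output projections of Llama, it lowers the pre-training loss.

The explanation offered for this gain is that good weight spectra keep the Jacobian well conditioned, so that gradient descent makes progress. Wang et al. prove this for deep linear networks with $n\le d$ samples, assuming that the weights stay well conditioned. In that setting the inputs are linearly independent, and the weights only have to preserve their independence. When $n\gg d$, the nonlinearity must create it. Trained weights also depend on the data, so bounds at a random initialization do not apply to them. Two questions remain:

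*(i) In a nonlinear network with about as many samples as parameters, can the weight spectrum alone certify that the Jacobian is well conditioned?*

*(ii) Can a PC layer keep the weights inside the certified region?*

We answer both for one gated hidden layer of width $\Theta(d)$, with a scalar output, an output bias and Gaussian inputs. The paper makes three contributions.

- **A spectral certificate.** We define a flatness index $\Theta(W)$ from the singular values of the gate matrix. For $n\le cd^2$, all gates of constant scale with $\Theta(W)\ge3/4$ satisfy a common Jacobian lower bound on residuals spread over $d\log^5d$ samples (Theorem 1). A condition number of at most $5/4$ suffices. So does a flat spectrum in which $7\%$ of the singular values have been set to zero.

- **Limits of such a certificate.** The sample size $d^2$ is optimal up to a constant. The number of exceptional samples is optimal up to logarithms. Controlling only the norms of the weights is not enough (Proposition 3).

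- **Training without a trajectory assumption.** When the PC map is exactly flat above its cutoff, a gradient step never decreases a saturated singular value, for any architecture and step size (Proposition 4). For our model with smooth gates, this gives a convergence guarantee whose only hypothesis on the initial weights concerns the gate's spectrum (Theorem 2).

## 2 Motivation: From Linear Layers to Gated Layers

**The difficulty.** A gated neuron computes $\psi(w^\top x)\,u^\top x$. If $v\in\mathbb R^n$ is the residual, the gradient in $u$ is proportional to $\sum_iv_i\psi(w^\top x_i)x_i$. Setting it to zero gives $d$ equations in the $d$ unknowns $w$. Counting dimensions therefore cannot stop a data-dependent gate from cancelling the gradient of every neuron, however wide the layer is.

**What gating provides.** The standard gates have the form $\psi(t)=\frac12(t+k(t))$ with $k$ even. After centering, the linear part contributes $Sw/2$ to the gradient, where
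$$S=\sum_iv_i(x_ix_i^\top-I).$$
We will show that the even part can cancel $Sw$ only if $\|Sw\|$ is well below its typical size. Neurons with vanishing gradient must therefore favor the small eigenvalues of $S^2$. The rows of a matrix with a flat spectrum cannot all do so.

**Which property of the spectrum matters.** For a spread unit residual, the eigenvalues of $S/\sqrt d$ follow the semicircle law. The worst gate pairs its largest singular values with the smallest eigenvalues of $S^2$. This pairing defines the index used below.

## 3 Theory: A Flat Gate Spectrum Conditions the Jacobian

**Setting.** Let $\theta=(W,U,\beta)$ with $W,U\in\mathbb R^{m\times d}$ and $\beta\in\mathbb R$. The network is
$$f(\theta;x)=\beta+\frac1{\sqrt m}\sum_{j=1}^m\psi(w_j^\top x)\,u_j^\top x .$$
Here $W$ is the gate projection, and the readout weights are absorbed into the up projection $U$.

**Assumption 1 (Data and width).** The inputs $x_1,\dots,x_n$ are independent $\mathcal N(0,I_d)$ vectors, and $d\le m\le Ad$ for a constant $A$.

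**Assumption 2 (Gate).** We have $\psi(t)=\frac12(t+k(t))$, where $k$ is even and Lipschitz, $k(0)=0$, and $k'$ is Lipschitz on $(0,\infty)$. For $Z\sim\mathcal N(0,1)$ and $r>0$, put
$$\rho_r(z)=\frac{k(rz)-\mathbb Ek(rZ)}r,\qquad B_r=\mathbb E\rho_r'(Z)^2,\qquad Q_r=\mathbb EZ^2\rho_r(Z)^2 .$$
We require $Q_r+B_r/(1+B_r)\le2$ for all $r$.

The gate enters the result through the threshold
$$\Theta_*(\tau)=\sup_{0<r\le\tau}\log(1+B_r).$$

**Proposition 1 (Standard gates).** *SiLU, GELU and ReLU satisfy Assumption 2, with $\Theta_*(\tau)<0.74$ for every $\tau$. For SiLU, also $\Theta_*(\tau)\le\log(1+\tau^2)$.*

**The flatness index.** Let $F^{-1}$ be the quantile function of the square of a semicircular variable on $[-2,2]$, and put $\omega_i=d\int_{(i-1)/d}^{i/d}F^{-1}$. These weights increase with $i$, lie in $[0,4]$ and average to $1$. For $W\ne0$ with singular values $\sigma_1\ge\dots\ge\sigma_d$, define
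$$\Theta(W)=\frac{\sum_i\omega_i\sigma_i^2}{\sum_i\sigma_i^2}.$$

**Proposition 2 (Sufficient conditions).** *Let $\kappa=\sigma_1/\sigma_d$, and let $\mathrm{cv}$ be the standard deviation of the numbers $\sigma_i^2$ divided by their mean. Then $\Theta(W)\ge\max\{\kappa^{-2},1-\mathrm{cv}\}$. Moreover, $\Theta(W)\ge3/4$ if $\kappa\le5/4$, or if at least $12d/13$ singular values equal $\sigma_1$.*

For constants $\tau,\mu,\Theta_0>0$, define the region
$$\mathcal R=\{W:\ \|W\|\le\tau,\quad\|W\|_F^2\ge\mu^2d,\quad\Theta(W)\ge\Theta_0\}.$$
Let $K(\theta)$ be the Gram matrix of the vectors $\nabla_{U,\beta}f(\theta;x_i)$. The full tangent kernel dominates $K(\theta)$. Put $N=d\log^5d$, and call $v\in\mathbb R^n$ *spread* if $\|v\|^2\ge N\|v\|_\infty^2$.

**Theorem 1 (Uniform Jacobian bound on $\mathcal R$).** *Suppose Assumptions 1 and 2 hold and $\Theta_0>\Theta_*(\tau)$. There are $c,d_0>0$, depending only on $\psi,A,\tau,\mu,\Theta_0$, such that for $d\ge d_0$ and $n\le cd^2$ the following holds with probability at least $1-e^{-cd}$. For every $\theta$ with $W\in\mathcal R$ and every spread $v$,*
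$$\sigma_{\lceil cd\rceil}\Big(\sum_iv_i\nabla_Uf(\theta;x_i)\Big)+\frac{|\sum_iv_i|}{\sqrt d}\ \ge\ c\|v\|,\tag{1}$$
*and*
$$v^\top K(\theta)\,v\ \ge\ cd\,\|v\|^2.\tag{2}$$

For the three standard gates, $\Theta_0=3/4$ works at every scale $\tau$. For SiLU, any condition number $\kappa$ is allowed once $\tau\le1/\kappa$.

**Proof sketch.** We first fix $v$ and count the approximate zeros of one neuron's gradient. With high probability, none has $\|Sw\|^2/(d\|w\|^2)$ noticeably above $\Theta_*$, whereas a gate in $\mathcal R$ has many such rows. This settles a fixed $v$, but a union bound over $v$ needs failure probability $e^{-\Omega(d^2)}$. We obtain that from a bound that survives removing $\Omega(d)$ singular directions from the gradient. The number of removed directions is doubled repeatedly, with the concentration gained at one stage paying for the union bound at the next. Appendix B gives the proof.

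**Consequence for the loss.** Let $\mathcal L(\theta)=\sum_i\ell(f(\theta;x_i),y_i)$. Assume that $\ell\ge0$ and that its derivative $\ell'$ in the first argument is $1$-Lipschitz and bounded by $1$ in absolute value. The logistic and Huber losses qualify. Define the *misfit*
$$\mathcal E(\theta)=\sum_i\ell'(f(\theta;x_i),y_i)^2 .$$
For the Huber loss, this is the squared error with each sample's contribution capped at $1$. For the logistic loss, at most $4\mathcal E(\theta)$ samples are misclassified.

**Corollary 1 (No poorly fitting stationary points).** *On the event of Theorem 1, for all labels and all $\theta$ with $W\in\mathcal R$,*
$$\mathcal E(\theta)\le\max\Big\{N,\ \frac{\|\nabla_{U,\beta}\mathcal L(\theta)\|^2}{cd}\Big\}.$$

*Proof.* If $\mathcal E>N$, the vector with entries $\ell'(f(\theta;x_i),y_i)$ is spread. Apply (2) to it. ∎

For $n\asymp d^2$, a stationary point with $W\in\mathcal R$ thus has training error $O(\log^5d/d)$, even on random labels. Only gradients in $U$ and $\beta$ appear. The corollary therefore holds however the gate is parameterized or optimized, including through the polynomial PC layer of Wang et al.

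**Remark (Squared ReLU).** Consider the ungated network $\beta+\frac1{2\sqrt m}\sum_j\pm(w_j^\top x)_+^2$. Up to row signs, its gradient in $W$ equals the ReGLU gradient in $U$. Theorem 1 and Corollary 1 therefore also hold for this network, with $\nabla_W$ in place of $\nabla_U$.

**Proposition 3 (Limits).** *Take the Huber loss and any $n\ge d$ inputs. In each case below, there are labels for which $\theta$ is stationary and has the stated misfit.*

1. *For any $\theta$ at which the outputs are differentiable, $\mathcal E\ge n-2md-1$.*
2. *If $U=0$ and $W$ has at most $p$ distinct rows, $\mathcal E\ge n-pd-1$.*
3. *For $U=0$ and some $W$ with $\|W\|=\tau$ and at least $12d/13$ singular values equal to $\tau$, $\mathcal E\ge\lfloor d/13\rfloor-1$.*

The first case shows that $n=O(d^2)$ is necessary. The second shows that prescribing a common row norm, the Frobenius norm or the spectral norm cannot replace flatness. The third shows that $N$ must be at least of order $d$.

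## 4 A Saturating PC Layer Preserves the Spectral Condition

Wang et al. fit their polynomials to the target $\min(\sigma/b,1)$, which is flat above a cutoff $b$. We study a smooth version of this target with a fixed normalization. Let $g:\mathbb R\to[-1,1]$ be smooth and odd, with $g=1$ on $[b,\infty)$. The gate is
$$W=\tau\,g(M),$$
where $g$ acts on the singular values of the trainable matrix $M$.

**Proposition 4 (Saturation is permanent).** *Let $\mathcal J$ be any differentiable function of $g(M)$, and let $M^+=M-\eta\nabla_M\mathcal J$ for any $\eta$. If $\sigma_i(M)>b$, then $\sigma_i(M^+)\ge\sigma_i(M)$.*

The function $\mathcal J$ may change between steps, so this covers minibatch gradients in any differentiable architecture. In our model it removes the need to assume that $W$ stays in $\mathcal R$.

**Theorem 2 (Convergence from every mostly saturated initialization).** *Let $\psi$ be SiLU or GELU, and suppose Assumption 1 holds. There are $c,C,d_0>0$, depending only on $\psi,A,\tau,g$, such that for $d\ge d_0$ and $n\le cd^2$ the following holds with probability at least $1-e^{-cd}$.*

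*Take any labels and any initial $(M,U,\beta)$ for which at least $12d/13$ singular values of $M$ exceed $b$. Let $\mathcal L_0$ be the initial loss and $\Lambda=1+\mathcal L_0+\|U(0)\|_F$. Run gradient descent on all parameters with $0<\eta\le c/(nd\Lambda^2)$. Then, for every $E\ge N$, some iterate*
$$t\le\frac{C\mathcal L_0}{\eta\,dE}$$
*has misfit at most $E$.*

The initialization may depend on the data, and the iterates need not stay near it. As a numerical illustration, take the Llama-1B ratio $m/d=2.75$ and the cutoff $b=0.3$ used by Wang et al. By the Marchenko–Pastur law, a Gaussian matrix divided by its spectral norm has about $4.5\%$ of its singular values below the cutoff. This is within the permitted fraction $1/13$.

## 5 Related Work

**Weight spectra and Jacobians.** The closest nonlinear results are those of Soltanolkotabi, Javanmard and Lee (2019), who also treat $n\le cd^2$. Their global landscape theorem requires quadratic activations. For general smooth activations, they prove convergence in a small neighborhood of one well-conditioned planted matrix, fixed independently of the inputs. Theorem 1 covers a whole spectral region for non-polynomial gates. Xie, Liang and Song (2017) relate the Jacobian of a ReLU network to a different statistic, the geometric discrepancy of its neurons. Nguyen and Mondelli (2020) use singular values of deep weights but need a layer of width at least $n$.

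**Random and generic weights.** Kernel lower bounds with nearly linear overparameterization are known at random weights (Fiat, Malach and Shalev-Shwartz, 2019; Montanari and Zhong, 2022; Bombari, Amani and Mondelli, 2022). Lyu et al. (2026) compare the kernel conditioning of gated and ungated layers at initialization. Other work excludes bad stationary points outside a null set or in most activation regions (Soudry and Carmon, 2016; Karhadkar et al., 2023; Y. Wang, 2026). Training may converge into such an exceptional set. Corollary 1 has no exceptional weights inside $\mathcal R$.

**Techniques.** Our count of approximate zeros is a discrete form of the Kac–Rice method (Auffinger, Ben Arous and Černý, 2013). Maillard, Ben Arous and Biroli (2020) applied that method to single-neuron models. Combining isoperimetry with a union bound over parameters is in the spirit of Bubeck and Sellke (2021). Lemma 2 is a weighted form of results of Bai and Yin (1988) and Guionnet and Zeitouni (2000). Proposition 4 is a matrix analogue of norm growth under weight normalization (Salimans and Kingma, 2016), and it uses an inequality of Fan and Hoffman (1955).

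## 6 Conclusion and Limitations

For one gated layer on Gaussian data, the gate's singular values certify the Jacobian on all spread residuals, up to a constant fraction of the parameter count. The certificate depends on the bulk of the spectrum and tolerates zero singular values, which supports soft spectrum shaping.

We do not treat stacked nonlinear blocks, vector outputs or non-Gaussian inputs. The guarantees allow a misfit of $d\log^5d$ and concern training error only. We have not shown that the threshold $\Theta_*$ is necessary. Theorem 2 uses an exactly saturating map. For a polynomial with a moving normalizer, membership in $\mathcal R$ must still be checked.

## Appendix A. Notation and Standard Tools

Constants $c,C$ depend only on the fixed parameters. Limits are taken as $d\to\infty$, uniformly in $n,m,v$ and the subspaces that appear. For a subspace $V$, let $P_V$ be its orthogonal projector and $\Pi_V=I-P_V$. We write $\|\cdot\|_*$ for the nuclear norm and $\odot$ for the entrywise product.

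The matrix $X$ has rows $x_i^\top$, and $D_v=\mathrm{diag}(v)$. Put $\alpha=N^{-1/2}$, so that $\alpha\sqrt d\to0$. Define
$$\mathcal S=\{v:\|v\|=1,\ \|v\|_\infty\le\alpha\}\subset\mathcal B=\{v:\|v\|\le1,\ \|v\|_\infty\le d^{-1/2}\}.$$

Let $\varphi_w(x)=w^\top x+k(w^\top x)-\mathbb Ek(\|w\|Z)$ and $\varphi_W=(\varphi_{w_j})_{j\le m}$. For $\|W\|\le\tau$, the map $\varphi_W$ is centered and $C$-Lipschitz. The centered gradients are
$$\Gamma(w)=\sum_iv_i\big(\varphi_w(x_i)x_i-w\big),\qquad G=\sum_iv_i\big(\varphi_W(x_i)x_i^\top-W\big).$$
Their summands have mean zero because $k$ is even. Row $j$ of $G$ is $\Gamma(w_j)^\top$, and
$$2\sqrt m\sum_iv_i\nabla_Uf(\theta;x_i)=G+\Big(\sum_iv_i\Big)W+(\text{a matrix of rank at most }1).\tag{3}$$

We use the following standard facts. See Boucheron, Lugosi and Massart (2013) for the first two.

**(T1) Bernstein's inequality.** Let $\xi_i$ be independent and centered, with $\mathbb E|\xi_i|^p\le p!\,\varsigma^2L^{p-2}$ for integers $p\ge2$. With probability at least $1-2e^{-u}$,
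$$\Big|\sum_ia_i\xi_i\Big|\le C\big(\varsigma\|a\|\sqrt u+L\|a\|_\infty u\big).$$

**(T2) Gaussian isoperimetry.** If a closed set has standard Gaussian measure at least $1/2$, its $u$-neighborhood has measure at least $1-e^{-u^2/2}$.

**(T3) Nets.** For $\epsilon\le1$, any subset of the unit ball of a $p$-dimensional normed space contains an $\epsilon$-net of size at most $(3/\epsilon)^p$. In particular, the projectors of rank $p$ in $\mathbb R^d$ have an operator-norm $\epsilon$-net of size at most $(C/\epsilon)^{pd}$.

**(T4) Sphere coverings** (Böröczky and Wintsche, 2003). For fixed small $\delta$ and large $d$, the unit sphere is covered by at most $\delta^{-d}e^{\delta d}$ balls of radius $\delta$ centered on it.

**(T5) Logarithmic potential.** Let $\mathrm{sc}_\nu$ be the semicircle law of variance $\nu$. For every real $x$,
$$\int\log|\lambda+x|\,d\mathrm{sc}_\nu(\lambda)\le\frac{\log\nu-1}2+\frac{x^2}{4\nu}.$$
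For $\nu\ge1$ the density is at most $1/\pi$. Replacing the integrand by $\frac12\log((\lambda+x)^2+\epsilon)$ then adds at most $\sqrt\epsilon$.

## Appendix B. Proof of Theorem 1

The proof has four steps.

- **Step 1** establishes two estimates for a fixed residual.
- **Step 2** locates the approximate zeros of one neuron's gradient.
- **Step 3** bounds the gradient matrix after removing $\Omega(d)$ directions.
- **Step 4** makes the bound uniform in the residual.

### B.1 Estimates for a Fixed Residual

**Lemma 1 (Continuity).** *Fix $v\in\mathcal B$. With probability at least $1-e^{-d}$, we have $\|S\|\le C\sqrt d$ and*
$$\|\Gamma(w)-\Gamma(w')\|\le C\sqrt d\,\|w-w'\|^{1/2}\qquad\text{for all }\|w\|,\|w'\|\le\tau.$$
*Since $\Gamma(0)=0$, this gives $\|\Gamma(w)\|\le C\sqrt d$, and $\|G\|_F\le Cd$ for all $\|W\|\le\tau$.*

*Proof.* For a unit vector $e$, the variable $(\varphi_w-\varphi_{w'})(x)\,e^\top x$ has subexponential norm at most $C\|w-w'\|$. By (T1) and a $1/2$-net over $e$, for $u\ge1$,
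$$\mathbb P\big(\|\Gamma(w)-\Gamma(w')\|>Cu\sqrt d\,\|w-w'\|\big)\le e^{-ud}.$$
Let $\mathcal N_j$ be a $2^{-j}\tau$-net of the ball. Apply this with $u=C(j+1)$ to all pairs in $\mathcal N_j\cup\mathcal N_{j+1}$, for every $j\ge0$. If $\|w-w'\|\asymp2^{-j}\tau$, telescoping through the nets bounds the increment by
$$C\sqrt d\sum_{l\ge j}(l+1)2^{-l}\le C\sqrt d\,2^{-j/2}.$$
The bound on $S$ follows from (T1) applied to $e^\top Se$ on a $1/4$-net. ∎

**Lemma 2 (Semicircle law).** *Let $a$ be deterministic, with $\|a\|^2\to\nu>0$ and $\sqrt d\|a\|_\infty\to0$. Put $T=d^{-1/2}\sum_ia_i(x_ix_i^\top-I)$. For each $\epsilon>0$, all large $d$ and every $1$-Lipschitz $F$,*
$$\mathbb P\Big(\Big|\tfrac1d\operatorname{tr}F(T)-\int F\,d\mathrm{sc}_\nu\Big|>\epsilon\Big)\le e^{-c_\epsilon d^2}.$$

*Proof.* We may take $F$ smooth with $F(0)=0$. The gradient of $\frac1d\operatorname{tr}F(T)$ in $x_i$ is $2a_id^{-3/2}F'(T)x_i$. This function is therefore $C/d$-Lipschitz on the convex set $\{\|D_aX\|_F^2\le4\nu d\}$. By (T2), the complement of that set has probability at most $e^{-d^2}$.

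Apply (T2) to a Lipschitz extension. Since $\mathbb E\|T\|_F^2\le Cd$, the extension changes the mean by $o(1)$. This proves the stated concentration around the mean.

To identify the mean, fix $\zeta$ with $\operatorname{Im}\zeta>0$ and let $R=(T-\zeta)^{-1}$. Gaussian integration by parts gives
$$\mathbb E\,\tfrac1d\operatorname{tr}(TR)=-\sum_ia_i^2\,\mathbb E\Big[\frac{\operatorname{tr}R}d\cdot\frac{x_i^\top Rx_i}d+\frac{x_i^\top R^2x_i}{d^2}\Big].$$
Deleting the $i$th summand of $T$ changes $R$ by at most $C_\zeta|a_i|(1+\|x_i\|^2)/\sqrt d$ in operator norm and makes it independent of $x_i$. Hence $(x_i^\top Rx_i-\operatorname{tr}R)/d\to0$ in $L^1$, uniformly in $i$.

Since $\frac1d\operatorname{tr}R$ concentrates, its mean $s$ satisfies $1+\zeta s=-\nu s^2+o(1)$. The mean spectral distribution thus converges weakly to $\mathrm{sc}_\nu$. Its second moment is bounded, so the convergence is uniform over $1$-Lipschitz test functions. ∎

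### B.2 Approximate Zeros of One Neuron's Gradient

**Lemma 3.** *Fix $\Theta_1>\Theta_*(\tau)$ and $r_0>0$. There is $c_1>0$ with the following property. For each $v\in\mathcal S$ and each fixed subspace $V$ with $\dim V\le c_1d$, with probability $1-o(1)$ no $w$ satisfies all of*
$$r_0\le\|w\|\le\tau,\qquad\|Sw\|^2\ge\Theta_1d\|w\|^2,\qquad\|P_Vw\|\le c_1\|w\|,\qquad\|\Pi_V\Gamma(w)\|\le c_1\sqrt d.$$

*Proof.* We intersect all events with that of Lemma 1. It suffices to treat one radius $r$. Indeed, Lemma 1 extends the result to nearby radii after halving its constant, and $[r_0,\tau]$ is compact.

Write $\rho=\rho_r$ and $B=B_r$. For unit $w$, put
$$\Gamma_r(w)=\Gamma(rw)/r=Sw+\sum_iv_i\rho(w^\top x_i)x_i .$$
Fix a small $\delta>0$ and let $\epsilon=\delta^{1/10}$. Constants $C$ may depend on $r$, but only those written $C_\delta$ depend on $\delta$. Call a unit vector $w$ *bad* if
$$\|Sw\|^2\ge\Theta_1d,\qquad\|P_Vw\|\le\delta,\qquad\|\Pi_V\Gamma_r(w)\|\le\delta^2\sqrt d .$$
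We show that there are no bad vectors.

Let $\Xi$ be a $\delta^2\sqrt d$-net of the ball of radius $C\sqrt d$ in $V$. For $c_1$ small enough, $|\Xi|\le e^{\delta d}$. Cover the sphere as in (T4) and fix a center $w_0$. Call an event *negligible* if its probability is at most $\delta^{2d}$. A bounded number of negligible events per center have total probability $o(1)$, so we discard them.

Suppose the cap around $w_0$ contains a bad $w$. Define
$$z=Xw_0,\qquad a_i=v_i(1+\rho'(z_i)),\qquad H=X^\top D_aX-\Big(\sum_iv_i\Big)I,$$
$$s=\sum_iv_i(z_i^2-1),\qquad s'=\sum_iv_iz_i\rho(z_i),\qquad t=\sum_iv_i\rho'(z_i).$$
Since $\rho$ is even, $\mathbb EZ\rho(Z)=\mathbb E\rho'(Z)=0$. By (T1), outside a negligible event,
$$\|v\odot z\|=1+o(1),\quad\langle v\odot z,v\odot\rho(z)\rangle=o(1),\quad\|a\|^2=1+B+o(1),\quad|t|\le C_\delta\sqrt d.\tag{4}$$

*(a) Linearization.* Fix a $\delta^4$-net of the cap. For a point $w_0+h$ of this net,
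$$\Gamma_r(w_0+h)-\Gamma_r(w_0)-Hh=\sum_iv_iR_h(x_i)x_i,$$
where
$$R_h(x)=\rho(w_0^\top x+h^\top x)-\rho(w_0^\top x)-\rho'(w_0^\top x)h^\top x .$$
The function $R_h$ is even, so the summands are centered. Assumption 2 gives $|R_h(x)|\le C|h^\top x|\chi$, where
$$\chi=\min\big\{1,\ |h^\top x|+\mathbf 1\{|w_0^\top x|\le|h^\top x|\}\big\},\qquad\mathbb E\chi\le C\sqrt\delta.$$
By Cauchy–Schwarz, $\mathbb E|R_h(x)e^\top x|^p\le p!(C\delta)^p\delta^{1/4}$ for unit $e$.

Apply (T1) with $\varsigma=C\delta^{9/8}$, $L=C\delta$ and $u=Cd\log(1/\delta)$. Take a union bound over $h$ and over a $1/2$-net of $e$. Outside a negligible event, all these remainders have norm at most $C\delta^{9/8}\sqrt{d\log(1/\delta)}$.

Moving $w$ to its nearest net point changes $\Gamma_r$ by at most $C\delta^2\sqrt d$. Hence there are $\|h\|\le\delta$ and $\xi\in\Xi$ with
$$\|\Gamma_r(w_0)+Hh-\xi\|\le C\delta^{9/8}\sqrt{d\log(1/\delta)},\qquad|w_0^\top h|\le\delta^2/2.\tag{5}$$

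*(b) Decoupling the gradient from $H$.* Let $P=I-w_0w_0^\top$ and $e_0=(v\odot z)/\|v\odot z\|$. Put $\gamma=PX^\top e_0$. Take an independent standard Gaussian $\gamma'$ in $w_0^\perp$, and set
$$\tilde X=XP+e_0(\gamma'-\gamma)^\top .$$
Given $z$, the vector $\gamma$ and the rows of $\tilde X$ are independent standard Gaussians in $w_0^\perp$. On that subspace define
$$\tilde H=\tilde X^\top D_a\tilde X-\Big(\sum_ia_i\Big)I+tI .$$

Outside a negligible event, Gaussian norm bounds give
$$\|\gamma\|,\ \|\gamma'\|,\ \alpha^{-1}\|\tilde X^\top D_ae_0\|,\ \|PHw_0\|\ \le\ C\sqrt{d\log(1/\delta)}.$$
Here we used $PHw_0=PX^\top(a\odot z)$. Substituting $XP=\tilde X+e_0(\gamma-\gamma')^\top$ and using (4), we obtain
$$\|PHP-\tilde H\|\le C_\delta\alpha d=o(\sqrt d),\qquad\|P\Gamma_r(w_0)-\gamma-\tilde X^\top(v\odot\rho(z))\|=o(\sqrt d).$$
Now apply $P$ to (5). For small $\delta$ and large $d$,
$$\big\|\gamma+\tilde X^\top(v\odot\rho(z))-P\xi+\tilde HPh\big\|\le\epsilon\delta\sqrt d.$$

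For every $e\in w_0^\perp$, Cauchy–Schwarz gives
$$\big(\|\tilde He\|+\epsilon\sqrt d\|e\|\big)^2\le(1+\epsilon)\,e^\top(\tilde H^2+\epsilon dI)e.$$
Comparing support functions, we see that $\gamma$ lies in a translate of the ellipsoid
$$\mathcal O=\delta\sqrt{1+\epsilon}\,(\tilde H^2+\epsilon dI)^{1/2}\,\mathbb B^{d-1},$$
where $\mathbb B^{d-1}$ is the unit ball of $w_0^\perp$. The translate depends only on $z,\tilde X,\xi$.

Condition on $z$ satisfying (4). Apply Lemma 2 to the Lipschitz function $\frac12\log((\lambda+t/\sqrt d)^2+\epsilon)$, and then apply (T5). Since $\operatorname{vol}(\sqrt d\,\mathbb B^{d-1})=(2\pi e)^{d/2}e^{o(d)}$, outside a negligible event
$$\operatorname{vol}(\mathcal O)\le\delta^d\big(2\pi(1+B)\big)^{d/2}\exp\Big(\frac{t^2}{4(1+B)}+C\sqrt\epsilon\,d\Big).\tag{6}$$

*(c) Using the size of $Sw$.* We have $\|Sw_0\|^2=s^2+\|v\odot z\|^2\|\gamma\|^2$. Since $w$ is bad and $\|S\|\le C\sqrt d$,
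$$\|\gamma\|^2\ge(\Theta_1-C\delta)d-s^2 .\tag{7}$$
Bound the Gaussian density using (7) and multiply by (6). Given $(z,\tilde X)$ satisfying (6), the probability that $\gamma$ satisfies (7) and lies in a specified translate of $\mathcal O$ is at most
$$\delta^d\exp\Big(-\frac d2\big(\Theta_1-\log(1+B)\big)+C\sqrt\epsilon\,d\Big)\cdot\exp\Big(\frac{s^2}2+\frac{t^2}{4(1+B)}\Big).\tag{8}$$

*(d) Averaging over $z$.* Badness gives $|w^\top\Gamma_r(w)|\le C\delta\sqrt d$. Also $w_0^\top\Gamma_r(w_0)=s+s'$. Lemma 1 therefore forces
$$|s|\le C\sqrt d,\qquad|s+s'|\le C\sqrt{\delta d}.\tag{9}$$
Put
$$Y=\frac1{\sqrt2}\Big(s,\ s',\ \frac t{\sqrt{1+B}}\Big).$$
Under (4) and (9), we have $\|Y\|\le C_\delta\sqrt d$, and the last factor of (8) is at most $\exp(\|Y\|^2/2+C\sqrt\delta\,d)$.

Write $Y=\sum_iv_iY_i$, where the $Y_i$ are independent, centered and subexponential. Their first coordinate has variance $1$ and is uncorrelated with the others by parity. The other two variances sum to $\frac12(Q_r+B/(1+B))\le1$. Thus $\operatorname{Cov}(Y_i)\preceq I$, and for $\|\lambda\|\le C_\delta\sqrt d$,
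$$\log\mathbb Ee^{\lambda^\top Y}\le\tfrac12\|\lambda\|^2+C\alpha\|\lambda\|^3=\tfrac12\|\lambda\|^2+o(d).$$
Cover the ball of radius $C_\delta\sqrt d$ in $\mathbb R^3$ by polynomially many unit balls. On the ball centered at $\lambda$, we have $\frac12\|Y\|^2\le\lambda^\top Y-\frac12\|\lambda\|^2+\frac12$. Hence
$$\mathbb E\big[e^{\|Y\|^2/2};\ \|Y\|\le C_\delta\sqrt d\big]\le e^{o(d)}.$$

Average (8), and sum over $\Xi$ and over the centers. The probability that a bad vector exists is at most
$$\exp\Big(-\frac d2\big(\Theta_1-\log(1+B)\big)+C\sqrt\epsilon\,d\Big)+o(1).$$
This tends to zero for small enough $\delta$. ∎

### B.3 From Single Neurons to Many Singular Values

**Lemma 4.** *There is $c_2>0$ such that, for each $v\in\mathcal S$ and each fixed $V$ with $\dim V\le c_2d$, with probability $1-o(1)$,*
$$\inf_{W\in\mathcal R}\|G\Pi_V\|_F\ge c_2d.$$

*Proof.* Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $S^2/d$. Lemmas 1 and 2 give $\sum_i|\lambda_i-\omega_i|=o(d)$ in probability. By the trace rearrangement inequality, simultaneously for all $W\in\mathcal R$,
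$$\frac1d\sum_j\|Sw_j\|^2=\frac1d\operatorname{tr}(W^\top WS^2)\ge\sum_i\sigma_i^2\lambda_i\ge\Theta_0\|W\|_F^2-o(d).$$

Take $\Theta_1=(\Theta_0+\Theta_*(\tau))/2$, and consider the rows with $\|Sw_j\|^2\ge\Theta_1d\|w_j\|^2$. Because $\|S\|^2\le Cd$ and $\|W\|_F^2\ge\mu^2d$, their squared norms sum to at least $3c_0d$ for some $c_0>0$.

Rows shorter than $r_0=\sqrt{c_0/A}$ contribute at most $c_0d$ to this sum. Let $c_1$ be given by Lemma 3. Rows with $\|P_Vw_j\|>c_1\|w_j\|$ contribute at most
$$c_1^{-2}\|WP_V\|_F^2\le c_1^{-2}\tau^2c_2d\le c_0d$$
when $c_2$ is small. At least $c_0d/\tau^2$ rows remain, and Lemma 3 gives $\|\Pi_V\Gamma(w_j)\|\ge c_1\sqrt d$ for each of them. ∎

Define the worst-case gradient norm after removing $j$ freely chosen directions:
$$\mathcal D_j(V)=\inf_{W\in\mathcal R}\ \min_{\dim V'\le j}\|G\,\Pi_{V+V'}\|_F .$$
The next lemma trades removed directions for concentration.

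**Lemma 5.** *Fix $v\in\mathcal S$, a subspace $V$, and integers $j\ge0$, $q\ge1$. Suppose $\mathbb P(\mathcal D_{j+q-1}(V)\ge\phi)\ge3/4$. Then, for large $d$ and $0<u\le d$, with probability at least $1-e^{-u^2/2}$,*
$$\mathcal D_j(V)\ge\phi-Cu\Big(1+\frac{\alpha d\sqrt{\log d}}{\sqrt q}\Big).$$

*Proof.* Let $\Psi(X)$ have rows $\varphi_W(x_i)^\top$. We first show that, with probability $1-o(1)$, we have $\|D_vX\|\le C$ and every $\|W\|\le\tau$ admits a decomposition
$$D_v\Psi(X)=\Psi_1+\Psi_2,\qquad\|\Psi_1\|\le C,\qquad\|\Psi_2\|_F\le C\alpha d\sqrt{\log d}.\tag{10}$$

For fixed $W$ and unit $e$, the variable $e^\top\varphi_W(x)$ is $C$-subgaussian. Apply (T1) to its centered square with weights $v_i^2$, and take a net over $e$. This gives $\|D_v\Psi\|\le C$ with probability $1-o(1)$. The same argument bounds $D_vX$.

The Frobenius distance from $D_v\Psi(X)$ to the operator-norm ball of radius $C$ thus has median zero. It is $C\alpha$-Lipschitz in $X$. Apply (T2) on a $d^{-3}$-net of the matrices $W$, which has size $e^{Cd^2\log d}$. Passing to a net point changes $D_v\Psi$ by $O(d^{-2})$ in Frobenius norm. This proves (10).

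Consider the set of data matrices $X'$ that satisfy these bounds and have $\mathcal D_{j+q-1}(V)\ge\phi$. It has probability at least $1/2$. By (T2), with probability at least $1-e^{-u^2/2}$ we can write $X=X'+\Delta$ with $X'$ in this set and $\|\Delta\|_F\le u$.

Since $\|\Psi(X)-\Psi(X')\|_F\le Cu\le Cd$, the decomposition (10) also holds at $X$, with a larger constant. Moreover,
$$G(X)-G(X')=\Psi(X)^\top D_v\Delta+\big(\Psi(X)-\Psi(X')\big)^\top D_vX'.$$
Let $V''$ be spanned by the top $q-1$ right singular vectors of $\Delta$, so that $\|\Delta\Pi_{V''}\|\le u/\sqrt q$. Then, for every $W$,
$$\|(G(X)-G(X'))\Pi_{V''}\|_F\le Cu+C\alpha d\sqrt{\log d}\;u/\sqrt q .$$
For any $V'$ of dimension at most $j$, we have $\|G(X')\Pi_{V+V'+V''}\|_F\ge\phi$. Removing further directions never increases the Frobenius norm, so the triangle inequality gives the claim. ∎

**Lemma 6 (Rank doubling).** *There are $c_3>0$ and an integer $q\ge c_3d$ such that, for each $v\in\mathcal S$, with probability at least $1-e^{-qd/2}$,*
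$$\inf_{W\in\mathcal R}\sigma_{3q}(G)\ge c_2\sqrt d/4.$$

*Proof.* Let $\mathsf H(q,\phi)$ be the statement that $\mathbb P(\mathcal D_{q-1}(V)\ge\phi)\ge3/4$ for every $V$ with $\dim V\le c_2d-2q$. Lemma 4 gives $\mathsf H(1,c_2d)$. We claim that, when $q/d$ is below a small constant,
$$\mathsf H(q,\phi)\ \Longrightarrow\ \mathsf H\Big(2q,\ \phi-C\sqrt{qd\log(d/q)}-\frac{Cd}{\log^{3/2}d}\Big).\tag{11}$$

Fix $V$ with $\dim V\le c_2d-4q$. Take a $(q/d)$-net of the $(2q-1)$-dimensional subspaces $V'\subset V^\perp$. It has size at most $(Cd/q)^{2qd}$.

For each net element, apply Lemma 5 to $V+V'$ with $j=0$ and $u=C\sqrt{qd\log(d/q)}$. For large $C$, the total failure probability is $o(1)$. The resulting loss has the form in (11), because $\alpha d^{3/2}\log d=d/\log^{3/2}d$.

Passing from the net to an arbitrary $V'$ costs at most $(q/d)\|G\|_F\le Cq$ by Lemma 1. The minimum defining $\mathcal D_{2q-1}(V)$ is attained at a subspace of this form, so (11) follows.

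Iterate (11) over the powers of two up to $\epsilon d$. The total loss is at most
$$Cd\sqrt{\epsilon\log(1/\epsilon)}+Cd/\sqrt{\log d}.$$
For a small constant $\epsilon$, we obtain $\mathsf H(4q,c_2d/2)$ for some $q\in[\epsilon d/8,\epsilon d]$.

Apply Lemma 5 once more, with $V=\{0\}$, $j=3q$ and $u=\sqrt{qd}$. The additional loss is $C\sqrt\epsilon\,d+o(d)$. So $\mathcal D_{3q}(\{0\})\ge c_2d/4$ with the stated probability. Finally, for every $W\in\mathcal R$,
$$\mathcal D_{3q}(\{0\})^2\le\sum_{i>3q}\sigma_i(G)^2\le d\,\sigma_{3q}(G)^2.\qquad∎$$

### B.4 Uniformity in the Residual

Write $G_v$ to show the dependence on $v$, which is linear.

**Lemma 7.** *If $n\le d^2/4$, then with probability at least $1-e^{-cd}$ we have $\max_i\|x_i\|\le2\sqrt d$, and $\|G_v\|_*\le Cd^{3/2}$ for all $v\in\mathcal B$ and $\|W\|\le\tau$.*

*Proof.* The first event fails with probability at most $ne^{-d/2}$. If both $X$ and $X'$ lie in it, then
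$$\|G_v(X)-G_v(X')\|_*\le C\sqrt d\sum_i|v_i|\,\|x_i-x_i'\|\le C\sqrt d\,\|X-X'\|_F .$$
Put $\mathfrak n(v)=\sup_{\|W\|\le\tau}\|G_v\|_*$. For fixed $v$, Lemma 1 gives $\mathfrak n(v)\le Cd^{3/2}$ with probability $1-o(1)$. By (T2), after enlarging $C$, the probability that the first event holds and this bound fails is at most $e^{-d^2/2}$.

Take a $1/2$-net of $\mathcal B$ in the norm whose unit ball is $\mathcal B$. It has at most $6^n\le e^{0.45d^2}$ points, so the union bound applies. Since $\mathfrak n$ is a seminorm, its supremum on $\mathcal B$ is at most twice its maximum on the net. ∎

*Proof of Theorem 1.* Take an $\epsilon'$-net of $\mathcal S$ for a small constant $\epsilon'$. If $n\le cd^2$ with $c$ small, Lemma 6 holds at all net points except with probability $(3/\epsilon')^ne^{-qd/2}\le e^{-cd^2}$.

Given $v\in\mathcal S$, let $v'$ be its nearest net point. For large $d$ we have $(v'-v)/\epsilon'\in\mathcal B$. By Weyl's inequality and Lemma 7,
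$$\sigma_{2q}(G_v)\ge\sigma_{3q}(G_{v'})-\frac{\|G_{v'-v}\|_*}q\ge\Big(\frac{c_2}4-\frac{C\epsilon'}{c_3}\Big)\sqrt d\ge\frac{c_2}8\sqrt d .$$
By (3) and Weyl's inequality again,
$$2\sqrt m\ \sigma_{2q-1}\Big(\sum_iv_i\nabla_Uf(\theta;x_i)\Big)\ge\frac{c_2}8\sqrt d-\tau\Big|\sum_iv_i\Big| .$$
Since $m\le Ad$, this proves (1). Finally,
$$v^\top Kv=\Big\|\sum_iv_i\nabla_Uf(\theta;x_i)\Big\|_F^2+\Big(\sum_iv_i\Big)^2,$$
so (2) follows after decreasing $c$. ∎

## Appendix C. Proof of Proposition 1

The regularity conditions are immediate. For ReLU, $B_r=1$ and $Q_r=3-6/\pi$. We show that $B_r\le1.08$ and $Q_r\le1.48$ for the other two gates as well. These bounds imply Assumption 2 and $\Theta_*\le\log2.08<0.74$.

**GELU.** Let $\Phi$ be the normal distribution function, and put
$$T(z)=2\Phi(rz)-1,\qquad p=\frac{r^2}{1+r^2},\qquad\omega=\sqrt{\frac{1-p}{1+p}}.$$
Then $\rho_r(z)=zT(z)-\mathbb EZT(Z)$. We use
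$$\mathbb ET^2=\tfrac2\pi\arcsin p,\qquad\mathbb E[T'(Z)F(Z)]=\sqrt{2p/\pi}\ \mathbb EF(\sqrt{1-p}\,Z).$$
Integration by parts gives
$$\mathbb EZT=\sqrt{2p/\pi},\qquad\mathbb EZ^3T=(3-p)\sqrt{2p/\pi},\qquad\mathbb EZTT'=\tfrac2\pi p\omega,$$
$$\mathbb EZ^2T'^2=\frac2\pi\frac{p\omega}{1+p},\qquad\mathbb EZ^3TT'=\frac2\pi p\omega(1-p)\Big(2+\frac1{1+p}\Big).$$

Now $B_r=\mathbb E(T+ZT')^2$. Using $\arcsin p=\frac\pi2-2\arctan\omega$ and $\arctan\omega\ge\omega/(1+\omega^2)$, we get
$$\frac\pi2(B_r-1)=-2\arctan\omega+p\omega\Big(2+\frac1{1+p}\Big)\le\frac\omega2-\frac{3\omega^3}2\le\frac19 .$$
So $B_r<1.08$.

Similarly, $\frac\pi2Q_r=J(p)-p(5-2p)$, where
$$J(p)=\frac\pi2\,\mathbb EZ^4T^2=3\arcsin p+6p\omega+2p\omega(1-p)\Big(2+\frac1{1+p}\Big).$$
The function $J$ increases because $|T|$ increases with $r$. The function $p(5-2p)$ also increases on $[0,1]$. Their values on a grid are:

| $p$ | 0 | .19 | .30 | .39 | .47 | .54 | .63 | .80 | 1 |
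|---|---|---|---|---|---|---|---|---|---|
| $J(p)\le$ | 0 | 2.236 | 3.089 | 3.610 | 3.964 | 4.202 | 4.427 | 4.655 | 4.713 |
| $p(5-2p)\ge$ | 0 | .877 | 1.320 | 1.645 | 1.908 | 2.116 | 2.356 | 2.720 | 3 |

On each grid interval, $J$ at the right endpoint minus $p(5-2p)$ at the left endpoint is below $2.32$. Hence $Q_r<1.48$.

**SiLU.** The logistic distribution is a scale mixture of centered normals (Andrews and Mallows, 1974). So $\rho_r$ is a mixture of the corresponding GELU functions at various scales. Both $B_r$ and $Q_r$ are convex in $\rho_r$, and the bounds carry over. Finally, $k(t)=t\tanh(t/2)$ satisfies $|k'(t)|\le|t|$, so $B_r\le r^2$. ∎

## Appendix D. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* The $\omega_i$ are nonnegative with mean $1$, which gives $\Theta\ge\kappa^{-2}$. The square of a standard semicircular variable has variance $1$, so the $\omega_i$ have variance at most $1$. Cauchy–Schwarz then gives $\Theta\ge1-\mathrm{cv}$.

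Numbers in $[1,\kappa^2]$ with mean $\bar s$ have variance at most $(\kappa^2-\bar s)(\bar s-1)$. Maximizing over $\bar s$ gives $\mathrm{cv}\le(\kappa^2-1)/(2\kappa)$, which is below $1/4$ for $\kappa\le5/4$.

In the last case, put $e=\frac1d\sum_i(1-\sigma_i^2/\sigma_1^2)\le1/13$. Since $\omega_i\le4$, we have $\Theta\ge(1-4e)/(1-e)\ge3/4$. ∎

*Proof of Proposition 3.* Suppose $\|v\|_\infty\le1$ and $\sum_iv_i\nabla_\theta f(\theta;x_i)=0$. With labels $y_i=f(\theta;x_i)-v_i$, the point $\theta$ is stationary and $\mathcal E=\|v\|^2$.

If this linear system has rank $P$, any vertex of its solution set inside $[-1,1]^n$ has at least $n-P$ coordinates equal to $\pm1$. In case 1, $P\le2md+1$. In case 2, the gradient in $W$ vanishes and equal rows give equal equations, so $P\le pd+1$.

For case 3, let $W/\tau$ be a partial isometry of rank $d-\lfloor d/13\rfloor$ that annihilates the first $\lfloor d/13\rfloor$ inputs. For $v$ supported on these samples, the only equation is $\sum_iv_i=0$. ∎

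## Appendix E. Proofs of Proposition 4 and Theorem 2

We first record that $M\mapsto g(M)$ is smooth, with first and second derivatives bounded in Frobenius norm by a constant depending only on $g$. Indeed, $g(M)$ is an off-diagonal block of $g$ applied to the symmetric dilation $\mathcal M$ of $M$. Since $g'$ is smooth and compactly supported,
$$g(\mathcal M)=\int\hat h(s)\,\frac{e^{is\mathcal M}-I}{is}\,ds$$
for a rapidly decreasing function $\hat h$. The derivative of order $j$ of $\mathcal M\mapsto e^{is\mathcal M}$ has norm at most $|s|^j$, which gives the claim.

*Proof of Proposition 4.* Let $\Sigma$ be the diagonal matrix of the singular values exceeding $b$. Let $O_1,O_2$ hold the corresponding left and right singular vectors.

For small symmetric $H$, we have $\Sigma+H\succ bI$, so $g(M+O_1HO_2^\top)=g(M)$. The gradient is therefore orthogonal to all these perturbations, which means that $O_1^\top(\nabla_M\mathcal J)O_2$ is skew-symmetric. Hence $O_1^\top M^+O_2=\Sigma+\Omega$ with $\Omega$ skew-symmetric.

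For any unit $e$ supported on the first $i$ coordinates,
$$\|M^+O_2e\|\ge e^\top(\Sigma+\Omega)e=e^\top\Sigma e\ge\sigma_i(M).$$
The Courant–Fischer theorem completes the proof. ∎

*Proof of Theorem 2.* By Proposition 4, at least $12d/13$ singular values of $W(t)$ equal $\tau$ at every step. By Proposition 2, $W(t)\in\mathcal R$ with $\Theta_0=3/4$ and $\mu^2=12\tau^2/13$. Work on the events of Theorem 1 and Lemma 7, with the constant in (2) renamed $c'$.

Consider the parameter ball of radius $2\mathcal L_0+1$ around the initialization. On it, $\|U\|_F\le2\Lambda$. We also have $\|x_i\|\le2\sqrt d$, and $\psi',\psi''$ are bounded. The chain rule gives
$$\|\nabla f\|\le C\sqrt d\,\Lambda,\qquad\|\nabla^2f\|\le Cd\Lambda.$$
So on this ball, $\|\nabla\mathcal L\|\le Cn\sqrt d\,\Lambda$ and $\nabla\mathcal L$ is $Cnd\Lambda^2$-Lipschitz. For small $c$, each step taken from the ball has length at most $1$, and $\eta$ is at most the inverse Lipschitz constant.

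Suppose the misfit exceeds $E$ at steps $0,\dots,T-1$. By (2), at these steps
$$\|\nabla\mathcal L\|^2\ge c'dE\ge1 .$$
We show by induction that the iterates stay within distance $2\mathcal L_0$ of the initialization. If iterate $t$ does, the next step lies in the ball, and the descent lemma gives
$$\mathcal L_{t+1}\le\mathcal L_t-\frac\eta2\|\nabla\mathcal L_t\|^2 .$$
The length of the path so far is then at most
$$\sum_{s\le t}\eta\|\nabla\mathcal L_s\|\le\sum_{s\le t}\eta\|\nabla\mathcal L_s\|^2\le2\mathcal L_0,$$
which closes the induction. Summing the descent inequalities gives $T\le2\mathcal L_0/(c'\eta dE)$. ∎
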